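\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Inv}{\operatorname{Inv}}

\title{Exact reconstruction of training samples\\ from an asymptotically optimal number of loss values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sannai showed that the square loss of a deep ReLU network, known at every weight, reveals the shape of the network and the training inputs up to unknown scalars. We prove that finitely many loss values reveal the samples themselves, labels included, and we determine the number of values needed to first order. Let the network have $d$ inputs, $k$ outputs, $L$ layers, $N$ weights and at least two nodes in its first hidden layer. Suppose that the $M$ training inputs are nonzero and pairwise nonparallel. A deterministic algorithm, given only $N$, recovers the shape and all samples exactly from $M(d+k)+O(M+d+L\log N)$ values at weights of its choice, in polynomially many real arithmetic operations. It needs no bound on the size or separation of the samples. Fewer than $M(d+k)$ values do not suffice, even for a randomized algorithm. We also decide, for every shape with a hidden layer, exactly when two arbitrary training sets have the same loss function.
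\end{abstract}

\section{Introduction}
Networks are often evaluated on data that their designer may not see. The owner of the data receives weights and reports one number, the loss. Sannai [17] showed that these numbers, taken over all weights, leak information: the nonsmooth locus of a ReLU loss gives each training input up to a scalar. His theorem does not recover the scalars or the labels, and it does not bound the number of values required. We settle these three points.

A small example shows where the additional information lies. For the model $x\mapsto c\,\sigma(p\cdot x)$, with $\sigma(t)=\max(0,t)$, a sample $(a,b)$ contributes
\[
\tfrac12 b^2-c\,b\,\sigma(p\cdot a)+\tfrac12c^2\sigma(p\cdot a)^2
\]
to the loss. The middle term cannot distinguish $(a,b)$ from $(2a,b/2)$, but the last term can. A second node with weights $q$ adds the cross term $c^2\sigma(p\cdot a)\sigma(q\cdot a)$, which is convex and piecewise linear in $p$. Kinks of such terms never cancel, so they can be located exactly, however close together they are.

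The main work is to do this in high dimension while spending only about one loss value on each unknown number. We recover the inputs one coordinate at a time. Samples that agree in their first coordinates must be separated later, which costs extra values. We show that the values saved while they were merged pay for nearly all of this cost.

\subsection{Related work}
Leakage problem: The closest work is [17]. Most later attacks observe a whole vector, either the trained weights [14, 19] or a gradient [3, 12, 13, 18, 20]. Among these, Diana et al.\ [10, 11] are nearest to our method. They sweep parallel ReLU hyperplanes through a batch until its samples are isolated. In [11], isolation is certified under a linear independence assumption, and regression targets are recovered as well. Scalar loss values were used by Aggarwal et al.\ [1] to infer discrete labels. Here both the inputs and the labels are unknown real vectors.

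Network extraction: Locating kinks and comparing the slopes on their two sides is a standard way to learn a ReLU network from its values [4, 9, 15, 16]. Daniely and Granot [9] recover a network with one hidden layer of width $M$ from $O(Md+M\log(1/\delta))$ values, where $\delta$ quantifies a general position assumption. The middle term above, summed over the samples, is such a network in $p$. Their method therefore leads to the lines spanned by sufficiently regular inputs, and this is the best bound we know how to derive from earlier work. Our bound has no parameter $\delta$, covers the scales and labels, and has the optimal leading constant.

Probing and sparse interpolation: Lemma \ref{secant} is a version for convex functions of the polygon probing of Cole and Yap [5]. Cuyt and Lee [8] recover an $n$-term exponential sum in $d$ variables from $(d+1)n$ values by solving a projected problem and then linear systems. They need further values when projected terms collide. Our use of linear systems is analogous. The halving search that we use for collisions comes from group testing [7]. Amir et al.\ [2] showed that a fixed finite family of piecewise linear moments cannot separate multisets, and Theorem \ref{lower}(2) iterates their argument. Theorem \ref{lower}(1) is a dimension count of the kind familiar in real algebraic geometry [6].

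\subsection{Contribution}
We work in the setting of [17]. A \emph{shape} consists of a number of layers $L\ge3$ and widths $d_1,\dots,d_L$. Put $d=d_1$ and $k=d_L$. The vector $w\in\R^N$ lists the matrices $W_l\in\R^{d_{l+1}\times d_l}$ for $l=1,\dots,L-1$, in this order and row by row. (Some convention is needed for the coordinates of a recovered input to have a meaning.) For a finite multiset $\Omega=\{(a_i,b_i)\}_{i=1}^M$ in $\R^d\times\R^k$, with $M\ge1$, put
\[
F_w(x)=W_{L-1}\sigma(W_{L-2}\cdots\sigma(W_1x)),\qquad
E(w)=E_\Omega(w)=\frac12\sum_{i=1}^M\|b_i-F_w(a_i)\|^2 .
\]
A \emph{query} returns $E(w)$ at a weight $w$, which may depend on earlier answers. An \emph{operation} is an exact arithmetic operation, comparison or square root on real numbers. All implied constants are absolute.

We call $\Omega$ \emph{nondegenerate} if the $a_i$ are nonzero and no two are parallel. Some such condition is necessary, since replacing $(a,b)$ by two copies of $(a,b)/\sqrt2$ leaves $E$ unchanged.

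\begin{thm}\label{main}
There is a deterministic algorithm with the following property. Let $d_2\ge2$ and let $\Omega$ be nondegenerate. Given only $N$, the algorithm returns $L$, all widths, $M$ and all samples $(a_i,b_i)$ exactly. It makes at most
\[
M(d+k)+O(M+d+L\log N)
\]
queries, and its number of operations is polynomial in $M$ and $N$.

Conversely, a randomized algorithm that knows the shape and $M$, and makes fewer than $M(d+k)$ queries, succeeds with probability zero on almost every $\Omega$.
\end{thm}

If the shape is known, the term $L\log N$ disappears, and the ratio of the two bounds is $1+O(1/M+1/(d+k))$. The upper bound for a known shape also holds for networks with biases, and then for \emph{every} training set with distinct inputs. To see this, set the later biases to zero and use the inputs $(a_i,1)$.

We also describe what happens without the two hypotheses. For degenerate $\Omega$, the same number of queries yields everything that $E$ determines (Theorems \ref{structure} and \ref{strong}). For $d_2=1$, the function $E$ still determines a nondegenerate training set (Corollary \ref{unique}), but no bounded number of its values does (Theorem \ref{lower}).

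\section{Mathematical results}
Unless stated otherwise, the shape is known and $\Omega$ is arbitrary. Standard basis vectors are denoted by $e_1,e_2,\dots$.

\subsection{Rays and the structure theorem}
A nonzero vector is \emph{normalized} if its first nonzero entry is $\pm1$. That entry is its \emph{sign}. For a set $U$ of normalized vectors, $U^\ep$ denotes its elements of sign $\ep$. If $a_i\neq0$, let $\lambda_i>0$ be the absolute value of its first nonzero entry. For normalized $u$, put
\[
\alpha(u)=\sum_{i:\,a_i=\lambda_iu}\lambda_i^2,\qquad
\beta(u)=\sum_{i:\,a_i=\lambda_iu}\lambda_ib_i .
\]
Since $F_w$ is positively homogeneous,
\begin{equation}\label{expand}
E(w)=E(0)-\sum_u\beta(u)\cdot F_w(u)+\frac12\sum_u\alpha(u)\|F_w(u)\|^2 .
\end{equation}

\begin{dfn}
The \emph{invariant} $\Inv(\Omega)$ consists of $\sum_i\|b_i\|^2$ and the following data.
\begin{itemize}
\item If $d_2\ge2$ and $L\ge4$: the functions $\alpha$ and $\beta$.
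\item If $d_2\ge2$ and $L=3$: the functions $\alpha(u)$ and $\beta(u)+\beta(-u)$, and the matrix $\sum_ib_ia_i^\top$.
\item If $d_2=1$: the functions $\alpha(u)-\alpha(-u)$ and $\beta(u)+\beta(-u)$, and the matrices $\sum_ia_ia_i^\top$ and $\sum_ib_ia_i^\top$.
\end{itemize}
\end{dfn}

\begin{thm}[Structure theorem]\label{structure}
For every shape and all training sets $\Omega,\Omega'$, of any sizes, $E_\Omega=E_{\Omega'}$ if and only if $\Inv(\Omega)=\Inv(\Omega')$.
\end{thm}

For example, let $d_2=1$ and let all labels vanish. The inputs $\{\pm e_1,\pm e_2\}$ then give the same loss as any rotation of them. Thus even recovery up to scalars, as stated in [17], needs a hypothesis when $d_2=1$. Nondegeneracy is enough, also when an unknown $C^2$ regularizer is added to the loss.

\begin{cor}\label{unique}
Fix any shape. Let $\Omega$ be nondegenerate with $M$ samples, and let $\Omega'$ have at most $M$ samples. If $E_\Omega-E_{\Omega'}$ is of class $C^2$, then $\Omega'=\Omega$.
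\end{cor}

\subsection{Prepared vectors and convex functions}
For $p,q\in\R^d$, define
\[
P(p)=\sum_i\sigma(p\cdot a_i)\,b_i\in\R^k,\qquad
K(p,q)=\sum_i\sigma(p\cdot a_i)\,\sigma(q\cdot a_i).
\]
A nonnegative signal passes through a ReLU unchanged. Hence every shape realizes $x\mapsto\pm\sigma(p\cdot x)e_r$, whose loss is
\begin{equation}\label{one}
E(0)\mp P_r(p)+\tfrac12K(p,p).
\end{equation}
If $d_2\ge2$, it also realizes $x\mapsto(\sigma(p\cdot x)+\sigma(q\cdot x))e_1$, whose loss is
\begin{equation}\label{two}
E(0)-P_1(p)-P_1(q)+\tfrac12K(p,p)+\tfrac12K(q,q)+K(p,q).
\end{equation}
We query $E(0)$ once, at the start.

\begin{dfn}
A vector $p$ is \emph{prepared} if $P_1(p)$ and $K(p,p)$ are known.
\end{dfn}

By \eqref{one}, two queries prepare a vector. By \eqref{two}, any value $K(p,q)$ costs at most five queries, and it costs \emph{one} query if $p$ and $q$ are prepared. Along a line in either argument, $K$ is convex and piecewise linear. The next lemma uses this property.

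\begin{lem}\label{secant}
Let $g(t)=\sum_{r=1}^n\gamma_r\sigma(\xi_r-t)$, where $n\ge0$, the coefficients $\gamma_r>0$ and the knots $\xi_1<\dots<\xi_n$ are unknown. Given $t_0$, one can find all pairs $(\xi_r,\gamma_r)$ with $\xi_r>t_0+1$ from at most $3\nu+2$ values of $g$, where $\nu$ is the number of knots greater than $t_0$.
\end{lem}

\subsection{Extension theorem}
Identify $\R^j$ with the span of $e_1,\dots,e_j$, and let $\pi_j$ be the coordinate projection onto it. Put
\[
U_j=\{\pi_ja_i/\lambda_i:\pi_ja_i\ne0\},\qquad m_j=|U_j|,\qquad m=m_d,\qquad \Delta_j=m_{j+1}-m_j .
\]
The elements of $U_j$ are normalized, and $0=m_0\le\dots\le m_d\le M$. For $u\in U_j$, put
\[
I_u=\{i:\pi_ja_i=\lambda_iu\},\qquad \alpha_j(u)=\sum_{i\in I_u}\lambda_i^2,
\]
where $j$ is understood in the notation $I_u$. In particular, $\alpha_d=\alpha$.

\begin{dfn}
A \emph{$j$-state} consists of $U_j$, $\alpha_j$ and, for each sign $\ep$, a list $\Pi^\ep$ of $|U_j^\ep|$ prepared vectors in $\R^j$ such that the matrix $(\sigma(p\cdot u))_{p\in\Pi^\ep,\,u\in U_j^\ep}$ is invertible.
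\end{dfn}

\begin{thm}[Extension theorem]\label{extend}
Let $d_2\ge2$ and $0\le j<d$. From a $j$-state, one can deterministically compute a $(j+1)$-state with at most
\[
m_j+C\Bigl(1+\Delta_j+\Delta_j\log\frac m{\Delta_j}\Bigr)
\]
queries. Here $C$ is an absolute constant, and the last term is zero if $\Delta_j=0$.
\end{thm}

Iterating this theorem gives a statement with no assumption on the samples.

\begin{thm}[Strong reconstruction theorem]\label{strong}
Let $d_2\ge2$, and let $m$ be the unknown number of rays spanned by the nonzero inputs. A deterministic algorithm computes $\Inv(\Omega)$ with at most $m(d+k)+O(m+d)$ queries. Its number of operations is polynomial in $m$ and $N$.
\end{thm}

\begin{prop}\label{shape}
Suppose that some input is nonzero. Given only $N$, one can deterministically find the shape, whatever its widths, with $O(d+L\log N)$ queries and polynomially many operations.
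\end{prop}

\subsection{Lower bounds and noisy values}
For a randomized algorithm, we assume that success is a Borel event in the training set and the random seed.

\begin{thm}\label{lower}
Suppose that the shape and $M$ are known.
\begin{enumerate}
\item A randomized algorithm with fewer than $M(d+k)$ queries recovers $\Omega$ with probability zero, for Lebesgue almost every $\Omega\in\R^{M(d+k)}$.
\item Let $d\ge2$, and allow any finite number of simultaneous queries in each round. A deterministic algorithm that recovers every nondegenerate $\Omega$ needs at least $M/2$ rounds in the worst case.
\item Let $d\ge2$, $d_2=1$ and $M=8$. For every $n$ and every randomized algorithm with at most $n$ queries, the infimum of its success probability over nondegenerate $\Omega$ is zero.
\end{enumerate}
\end{thm}

Exact recovery without separation relies on exact answers. For separated samples there is a stable variant, with a larger constant in the number of queries. Its proof uses the bisection technique of network extraction [9, 15].

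\begin{prop}\label{noise}
There is an absolute constant $c$ with the following property. Let $d_2\ge2$, and let $R\ge3$ be known. Assume that $M,d,k\le R$, that $1/R\le\|a_i\|\le R$ and $\|b_i\|\le R$, and that the sine of the angle between any two inputs is at least $1/R$. Let each answer have an arbitrary error of size at most $\eta\le R^{-c}$. Then, with probability at least $1-1/R$, a randomized algorithm finds $M$ and every sample to within $R^c\eta$ from $O(M(d+k+\log R))$ queries in $[-1,1]^N$.
\end{prop}

\subsection{The reconstruction algorithm}\label{algo}
The algorithm of Theorem \ref{main} has four parts.
\begin{enumerate}
\item Find the shape by Proposition \ref{shape}.
\item Start from the empty $0$-state and apply Theorem \ref{extend} $d$ times. This gives $U_d$ and $\alpha$.
\item Obtain the rest of $\Inv(\Omega)$ from at most $mk$ queries, as in the proof of Theorem \ref{strong}.
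\item For each $u\in U_d$, output
\[
\Bigl(\sqrt{\alpha(u)}\;u,\ \frac{\beta(u)+\beta(-u)}{\sqrt{\alpha(u)}}\Bigr).
\]
\end{enumerate}
If $\Omega$ is nondegenerate, each $u\in U_d$ comes from one sample $i$. Then $\alpha(u)=\lambda_i^2$, $\beta(u)=\lambda_ib_i$ and $\beta(-u)=0$, so the output is $\Omega$. Theorem \ref{main} therefore follows from Theorem \ref{strong}, Proposition \ref{shape} and Theorem \ref{lower}(1).

\section{Sketch of proofs}
We outline the two central arguments here. The appendix contains full proofs of all statements.

\subsection{Proof of Theorem \ref{extend}}
Consider the numbers $a_{i,j+1}/\lambda_i$ within each group $I_u$. Pairing the prepared vectors with two new vectors gives the weighted means of all groups in $m_j+4$ queries. A group with variance zero is determined by its mean. We order the groups so that the total variance of any consecutive block costs $O(1)$ queries. Repeated halving then finds the groups of positive variance, and Lemma \ref{secant} resolves each of them. The old prepared vectors remain usable, so only $\Delta_j$ new ones are needed.

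\subsection{Proof of Theorem \ref{strong}}
A group first separated at stage $j$ costs nothing at the preceding $j$ stages. Relative to $md$ queries, stage $j$ thus saves $j\Delta_j$ queries and spends $C\Delta_j\log(m/\Delta_j)$ on searching. The excess is at most $Cm\exp(-j/C)$, which sums to $O(m)$. Once $\alpha$ is known, \eqref{expand} turns each further query into a linear equation for $\beta$.

\section{Conclusion}
When the first hidden layer has at least two nodes, reconstructing a nondegenerate training set from the square loss takes asymptotically one value per unknown real number. For arbitrary training sets, the same budget reveals everything that the loss function determines. These results concern weights chosen by the attacker, and they make no claim about losses observed along an ordinary training run. We do not know whether the additional $O(M+d)$ queries are necessary.

\section*{References}
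{\small
\begin{enumerate}
\renewcommand{\labelenumi}{[\theenumi]}
\setlength{\itemsep}{0pt}
\item A. Aggarwal, S. Kasiviswanathan, Z. Xu, O. Feyisetan and N. Teissier. (2021) Label inference attacks from log-loss scores. \emph{ICML}. arXiv:2105.08266.
\item T. Amir, S. Gortler, I. Avni, R. Ravina and N. Dym. (2023) Neural injective functions for multisets, measures and graphs via a finite witness theorem. \emph{NeurIPS}. arXiv:2306.06529.
\item F. Boenisch et al. (2023) When the curious abandon honesty: federated learning is not private. \emph{IEEE EuroS\&P}.
\item S. Chen, A. Klivans and R. Meka. (2021) Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727.
\item R. Cole and C. Yap. (1987) Shape from probing. \emph{Journal of Algorithms} 8.
\item M. Coste. (2002) \emph{An introduction to semialgebraic geometry}. Lecture notes, Rennes.
\item D.-Z. Du and F. Hwang. (2000) \emph{Combinatorial Group Testing and Its Applications}. World Scientific.
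\item A. Cuyt and W.-s. Lee. (2018) Multivariate exponential analysis from the minimal number of samples. \emph{Advances in Computational Mathematics} 44. arXiv:1610.06329.
\item A. Daniely and E. Granot. (2023) An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. \emph{ICLR}. arXiv:2105.09673.
\item F. Diana, A. Nusser, C. Xu and G. Neglia. (2025) Cutting through privacy: a hyperplane-based data reconstruction attack in federated learning. \emph{UAI}.
\item F. Diana, C. Xu, A. Nusser and G. Neglia. (2026) No more guessing: a verifiable gradient inversion attack in federated learning. arXiv:2604.15063.
\item D. Dimitrov, M. Baader, M. M\"uller and M. Vechev. (2024) SPEAR: exact gradient inversion of batches in federated learning. \emph{NeurIPS}.
\item L. Fowl, J. Geiping, W. Czaja, M. Goldblum and T. Goldstein. (2022) Robbing the Fed: directly obtaining private data in federated learning with modified models. \emph{ICLR}.
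\item N. Haim, G. Vardi, G. Yehudai, O. Shamir and M. Irani. (2022) Reconstructing training data from trained neural networks. \emph{NeurIPS}.
\item S. Milli, L. Schmidt, A. Dragan and M. Hardt. (2019) Model reconstruction from model explanations. \emph{FAT*}. arXiv:1807.05185.
\item D. Rolnick and K. Kording. (2020) Reverse-engineering deep ReLU networks. \emph{ICML}. arXiv:1910.00744.
\item A. Sannai. (2018) Reconstruction of training samples from loss functions. arXiv:1805.07337.
\item S. Shariati and M. Alambardar Meybodi. (2026) Cascading gradient inversion via LT-code inspired peeling in federated learning. arXiv:2609.09659.
\item Y. Shen, Z. Wang, J. Qian and Q. Lei. (2026) Data reconstruction: identifiability and optimization with sample splitting. arXiv:2602.08723.
\item Z. Wang, J. Lee and Q. Lei. (2023) Reconstructing training data from model gradient, provably. \emph{AISTATS}.
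\end{enumerate}
}

\appendix
\section{Appendix: complete proofs}

\subsection{Proof of Theorem \ref{structure} and Corollary \ref{unique}}
Put $\phi(t)=t|t|$. From $2\sigma(t)=t+|t|$ and $2\sigma(t)^2=t^2+\phi(t)$, we get
\begin{align}
2P(p)&=\Bigl(\sum_ib_ia_i^\top\Bigr)p+\sum_{u\text{ of sign }+1}\bigl(\beta(u)+\beta(-u)\bigr)\,|p\cdot u|,\label{P}\\
2K(p,p)&=p^\top\Bigl(\sum_ia_ia_i^\top\Bigr)p+\sum_{u\text{ of sign }+1}\bigl(\alpha(u)-\alpha(-u)\bigr)\,\phi(p\cdot u).\label{K}
\end{align}
We first check that $\Inv(\Omega)$ determines $E$. For $d_2\ge2$ and $L\ge4$, this is \eqref{expand}. For $d_2\ge2$ and $L=3$, we have $F_w(x)=\sum_nc_n\sigma(p_n\cdot x)$ with $c_n\in\R^k$. The sum involving $\beta$ in \eqref{expand} is then $\sum_nc_n\cdot P(p_n)$, and \eqref{P} applies. For $d_2=1$, homogeneity gives $F_w(x)=c\,\sigma(p\cdot x)$, where $p$ and $c\in\R^k$ depend only on $w$. Hence
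\begin{equation}\label{narrow}
E(w)=E(0)-c\cdot P(p)+\tfrac12\|c\|^2K(p,p),
\end{equation}
and \eqref{P} and \eqref{K} apply.

Now suppose that $E_\Omega-E_{\Omega'}$ is $C^2$, and mark the quantities of $\Omega'$ by primes. The weights used in \eqref{one} depend affinely on $p$, so $P(p)-P'(p)$ and $K(p,p)-K'(p,p)$ are $C^2$. The finitely many hyperplanes $u^\perp$ occurring in \eqref{P} and \eqref{K} for the two sets are distinct. Near a point on $u^\perp$ and on none of the others, all other terms are smooth, whereas $|p\cdot u|$ and $\phi(p\cdot u)$ are not $C^2$. It follows that, for all $u$,
\begin{equation}\label{jumps}
\alpha(u)-\alpha(-u)=\alpha'(u)-\alpha'(-u),\qquad
\beta(u)+\beta(-u)=\beta'(u)+\beta'(-u).
\end{equation}
If $E_\Omega=E_{\Omega'}$, the polynomial parts of \eqref{P} and \eqref{K} agree as well, and so does $\sum_i\|b_i\|^2=2E(0)$. This proves the theorem for $d_2=1$. For $d_2\ge2$, Theorem \ref{strong} computes $\Inv(\Omega)$ from $E$, and its proof does not use the present theorem.

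For the corollary, nondegeneracy makes $\alpha(u)-\alpha(-u)$ nonzero on $M$ distinct lines. By \eqref{jumps}, $\Omega'$ has a nonzero input on each of these lines. As it has at most $M$ samples, it has exactly one on each line and no others. The first identity in \eqref{jumps} fixes the sign and length of that input, and the second fixes its label. \qed

\subsection{Proof of Lemma \ref{secant}}
We find the terms from right to left. Let $g^*=\sum_{r\le n^*}\gamma_r\sigma(\xi_r-\cdot)$ be $g$ minus the terms already found. A value of $g$ gives the corresponding value of $g^*$. We keep a set $S$ of evaluated points, initially $\{t_0,t_0+1\}$, and repeat the following step while $g^*(t_0+1)>0$.

Let $t<t'$ be the two largest points of $S$ at which $g^*$ is positive. Let $\Lambda$ be the affine function agreeing with $g^*$ at these points. It is strictly decreasing, so it has a zero $z>t'$. By convexity, $\Lambda\le g^*$ to the right of $t'$, so $z\le\xi_{n^*}$. Evaluate $g(z)$.
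\begin{itemize}
\item If $g^*(z)=0$, then $z=\xi_{n^*}$. The convex function $g^*$ agrees with $\Lambda$ at $t,t',z$, hence on $[t,z]$. So $\Lambda$ has slope $-\gamma_{n^*}$, and we have found a term.
\item If $g^*(z)>0$, add $z$ to $S$.
\end{itemize}
The first case occurs at most $\nu$ times. In the second case, $z\in[\xi_{r-1},\xi_r)$ for some $r\le n^*$ with $\xi_r>t_0$, where $\xi_0=-\infty$. If this interval already contained two points of $S$, it would contain $t$ and $t'$. Then $g^*=\Lambda$ on the interval, which contradicts $g^*(z)>0$. So the second case occurs at most $2\nu$ times. When the loop ends, no remaining knot exceeds $t_0+1$. \qed

\subsection{Proof of Theorem \ref{extend}}
A \emph{frame} for $U_j$ is a pair $v,h\in\R^j$ with two properties. First, $\ep v\cdot u\ge1$ for $u\in U_j^\ep$. Second, the numbers $x_u=(h\cdot u)/(v\cdot u)$ satisfy $x_u=x_{u'}$ only if $u'=\pm u$. In particular, the $x_u$ are distinct within each $U_j^\ep$, and
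\begin{equation}\label{sweep}
\ep(h-tv)\cdot u=|v\cdot u|\,(x_u-t)\qquad(u\in U_j^\ep).
\end{equation}
A frame can be computed from $U_j$ without queries. Take $v=\sum_{r\le j}B^{j-r}e_r$ with $B=1+\max_u\|u\|_\infty$. The first property follows from $B^n-(B-1)(1+B+\dots+B^{n-1})=1$. Take $h=\sum_{r\le j}\tau^{r-1}e_r$. If $u'\ne\pm u$, then $u/(v\cdot u)\ne u'/(v\cdot u')$, so this pair excludes at most $j-1$ values of $\tau$. Thus some integer $1\le\tau\le jm_j^2$ works. Multiplying $v$ by a number greater than one preserves both properties.

Fix a frame, and write $e=e_{j+1}$ and $\Delta=\Delta_j$. For $u\in U_j$ and $i\in I_u$, put $s_i=a_{i,j+1}/\lambda_i$. For $p\in\R^j$, we have
\begin{equation}\label{dot}
p\cdot a_i=\lambda_i\,p\cdot u,\qquad (p\pm e)\cdot a_i=\lambda_i(p\cdot u\pm s_i)\qquad(i\in I_u).
\end{equation}
Define
\[
\mu_u=\frac1{\alpha_j(u)}\sum_{i\in I_u}\lambda_i^2s_i,\qquad
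V_u=\sum_{i\in I_u}\lambda_i^2(s_i-\mu_u)^2 .
\]
The \emph{children} of $u$ are the distinct vectors $u+s_ie$ with $i\in I_u$. The set $U_{j+1}$ consists of all children and possibly one or both of $\pm e$. We say that $u$ \emph{splits} if it has at least two children, which is equivalent to $V_u>0$. A vector with $n\ge2$ children contributes $n-1\ge n/2$ to $\Delta$. Hence at most $\Delta$ vectors split, and they have at most $2\Delta$ children in total.

If $U_j$ is empty, we put $v=0$ and perform only Steps 2 and 6.

\medskip\noindent\emph{Step 1: a bound on the $s_i$.}
Compute $Y=K(e,e)+K(-e,-e)=\sum_ia_{i,j+1}^2$, and put $T_0=1+Y/\min_u\alpha_j(u)$. If $u$ does not split and $i\in I_u$, then $s_i^2\alpha_j(u)\le Y$, so $|s_i|\le T_0$. For signs $\ep,\ep'$, \eqref{dot} gives
\[
K(\ep v,\ \ep'e-t\ep v)=\sum_{u\in U_j^\ep}\sum_{i\in I_u}\lambda_i^2(v\cdot u)^2\,\sigma\Bigl(\frac{\ep's_i}{|v\cdot u|}-t\Bigr).
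\]
Since $|v\cdot u|\ge1$, every knot greater than $T_0$ comes from a child of a splitting vector. There are at most $2\Delta$ such knots. Apply Lemma \ref{secant} with $t_0=T_0$ to these four functions. After $O(1+\Delta)$ queries, we know an upper bound $T_1>0$ for all their knots. Thus $T=T_1\max_u|v\cdot u|$ satisfies $|s_i|\le T$ whenever $\pi_ja_i\ne0$. Replace $v$ by $(T+1)v$ and update the $x_u$. From now on, $|v\cdot u|>T$ for all $u\in U_j$.

\medskip\noindent\emph{Step 2: the vectors $\pm e$.}
If $\pi_ja_i\ne0$, one of the two numbers $(\ep e\pm v)\cdot a_i$ is negative. Hence $O(1)$ queries give
\[
Z_\ep:=K(\ep e+v,\ \ep e-v)=\sum_{i:\,\pi_ja_i=0}\sigma(\ep a_{i,j+1})^2 .
\]
We have $\ep e\in U_{j+1}$ exactly when $Z_\ep>0$, and in that case $\alpha_{j+1}(\ep e)=Z_\ep$.

\medskip\noindent\emph{Step 3: the means.}
Prepare the two vectors $q_\ep=\ep v+e$. For $i\in I_u$, the number $q_\ep\cdot a_i$ is positive if $u\in U_j^\ep$ and negative otherwise. For $p\in\Pi^\ep$, the samples with $\pi_ja_i=0$ satisfy $p\cdot a_i=0$. Therefore
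\[
K(p,q_\ep)=\sum_{u\in U_j^\ep}\sigma(p\cdot u)\,\alpha_j(u)\,\bigl(|v\cdot u|+\mu_u\bigr).
\]
Both arguments are prepared, so each of these values costs one query. The matrix of the $j$-state is invertible, and we solve for all $\mu_u$. This step uses $m_j+4$ queries.

\medskip\noindent\emph{Step 4: the splitting vectors.}
Fix $\ep$ and a number $t$ different from all $x_u$. By \eqref{sweep}, a large positive multiple $p$ of $\ep(h-tv)$ has the following property on $U_j^\ep$: $p\cdot u>T$ if $x_u>t$, and $p\cdot u<-T$ otherwise. Then \eqref{dot} gives
\[
K(p+e,q_\ep)=Z_{+1}+\sum_{u\in U_j^\ep,\ x_u>t}\Bigl[\alpha_j(u)(p\cdot u+\mu_u)(|v\cdot u|+\mu_u)+V_u\Bigr].
\]
Everything on the right is known except the $V_u$. Order $U_j^\ep$ by $x_u$. By subtracting two such sums, we obtain the sum of the $V_u$ over any consecutive block in $O(1)$ queries.

Start with the whole of $U_j^\ep$, and keep halving each block that has positive sum and more than one element. Since $V_u\ge0$, this finds exactly the splitting vectors. At depth $l$, at most $\min(2^l,\Delta)$ blocks have positive sum. The number of queries is therefore
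\[
O\Bigl(1+\sum_{l=0}^{\lceil\log_2m\rceil}\min(2^l,\Delta)\Bigr)=O\Bigl(1+\Delta+\Delta\log\frac m\Delta\Bigr).
\]

\medskip\noindent\emph{Step 5: the children.}
If $u$ does not split, its only child is $u+\mu_ue$, and $\alpha_{j+1}(u+\mu_ue)=\alpha_j(u)$. Suppose that $u\in U_j^\ep$ splits, and put $g_u(t)=\sum_{i\in I_u}\lambda_i^2\sigma(s_i-t)$. Given $t$, let
\[
p=A\ep(h-x_uv)-\frac{t}{v\cdot u}\,v .
\]
Then $p\cdot u=-t$. By \eqref{sweep}, we can choose $A$ so that $|p\cdot u'|>T$ for all $u'\in U_j^\ep\setminus\{u\}$. With this choice,
\[
K(\ep v,p+e)=|v\cdot u|\,g_u(t)+\sum_{u'\in U_j^\ep\setminus\{u\},\ p\cdot u'>0}|v\cdot u'|\,\alpha_j(u')\,(p\cdot u'+\mu_{u'}).
\]
The last sum is known, so a value of $g_u$ costs $O(1)$ queries. Lemma \ref{secant} with $t_0=-T-2$ finds all knots and coefficients of $g_u$. These give the children of $u$ and their values of $\alpha_{j+1}$. The cost over all splitting vectors is $O(\Delta)$.

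\medskip\noindent\emph{Step 6: the new lists.}
We now know $U_{j+1}$ and $\alpha_{j+1}$. A child has the same sign as its parent. For $p\in\Pi^\ep$, the row $(\sigma(p\cdot u))_{u\in U_{j+1}^\ep}$ is thus the old row with some entries repeated and possibly a zero appended. These rows remain linearly independent, and their vectors $p$ remain prepared.

Take a frame $(v',h')$ for $U_{j+1}$, with numbers $x'_u$. Consider the vectors $\ep(h'-tv')$, with one value of $t$ just below each $x'_u$ for $u\in U_{j+1}^\ep$. By \eqref{sweep}, their rows form an invertible triangular matrix. We can therefore extend the old rows to a basis by choosing among them. For the two signs together this adds $\Delta$ vectors, which we prepare with $2\Delta$ queries.

Adding the costs of the six steps proves the bound. Each large constant is obtained from explicit linear inequalities in known numbers, so the number of operations is polynomial in $m$ and $N$. \qed

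\subsection{Proof of Theorem \ref{strong}}
Apply Theorem \ref{extend} for $j=0,\dots,d-1$. Since $\sum_j\Delta_j=m$,
\[
\sum_{j=0}^{d-1}m_j=\sum_{j=0}^{d-1}(d-1-j)\Delta_j\le md-\sum_{j=0}^{d-1}j\Delta_j .
\]
For $\Delta_j>0$, the inequality $\log x\le x$ gives
\[
C\Delta_j\log\frac m{\Delta_j}-j\Delta_j=C\Delta_j\log\frac{m\exp(-j/C)}{\Delta_j}\le Cm\exp(-j/C).
\]
Thus we obtain $E(0)$, $U=U_d$ and $\alpha$ from at most
\[
1+md+C(d+m)+\frac{Cm}{1-\exp(-1/C)}=md+O(m+d)
\]
queries.

Suppose that the network realizes $x\mapsto f(x)e_r$ for a scalar function $f$. Since $\alpha$ is known, \eqref{expand} shows that one query gives $\sum_{u\in U}f(u)\beta_r(u)$. If $U$ is empty, nothing remains to be found. Otherwise fix a frame $(v,h)$ for $U$.

Let $L\ge4$. For $u\in U^\ep$, take
\[
f(x)=\sigma\Bigl(\sigma(\ep v\cdot x)-\sigma\bigl(A\ep(h-x_uv)\cdot x\bigr)\Bigr).
\]
This uses two nodes in the second layer and one node in each later hidden layer. It vanishes on $U^{-\ep}$. At $u'\in U^\ep$, its value is $|v\cdot u'|\,\sigma(1-A\sigma(x_{u'}-x_u))$. For large $A$, this equals $|v\cdot u'|$ if $x_{u'}\le x_u$, and zero otherwise. The resulting linear systems are triangular and invertible, so $mk$ queries give $\beta$.

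Let $L=3$. The function $t\mapsto P(h-tv)$ is piecewise affine, with knots among the known $x_u$. Its slope jumps by $|v\cdot u|(\beta(u)+\beta(-u))$ at $x_u$. Also, $P(e_j)-P(-e_j)$ is the $j$-th column of $\sum_ib_ia_i^\top$. The rest of $\Inv(\Omega)$ is therefore determined by $P(p)$ for an explicit list of $O(m+d)$ vectors $p$. Now $P(p)=\sum_{u\in U}\sigma(p\cdot u)\beta(u)$ is linear in the row $(\sigma(p\cdot u))_{u\in U}\in\R^m$. Choose at most $m$ vectors from the list whose rows span all the rows of the list. For each of them, $k$ queries with $f(x)=\sigma(p\cdot x)$ give $P(p)$. The remaining values follow by linearity. \qed

\subsection{Proof of Proposition \ref{shape}}
Put $H=L-1$, $Q(w)=\sum_i\|F_w(a_i)\|^2$ and $A(w)=\sum_ib_i\cdot F_w(a_i)$. For $s>0$,
\begin{equation}\label{scale}
E(sw)-E(0)=-s^HA(w)+\tfrac12s^{2H}Q(w).
\end{equation}
If $Q(w)=0$, then $A(w)=0$. Hence $Q(w)=0$ if and only if $E(w)=E(2w)=E(0)$. This test does not require $H$.

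\emph{An active weight.} Let $\mathbf1\in\R^N$ be the all-ones vector. Test $\mathbf1,\ \mathbf1\pm Ne_1,\ \mathbf1\pm Ne_2,\dots$ until a weight $w^*$ with $Q(w^*)>0$ appears. The positions $j\le d$ form the first row of $W_1$. Choose $i,j$ with $|a_{ij}|=\|a_i\|_\infty>0$. For one of the weights $\mathbf1\pm Ne_j$, the first node of the second layer has output at least $(N-d)|a_{ij}|>0$ on $a_i$. All later weights equal one, so $Q>0$ there. The search thus ends after $O(d)$ queries, and $w^*$ differs from $\mathbf1$ at most in the first row of $W_1$.

Under $w^*$, the first node of the second layer is active on some input. Indeed, if $w^*=\mathbf1$, all nodes of that layer agree. Otherwise $Q(\mathbf1)=0$, so its other nodes are inactive on all inputs.

\emph{The depth.} By \eqref{scale}, the vector $(E(2^nw^*)-E(0))_{n=0}^3$ is a linear combination of $(2^{Hn})_n$ and $(4^{Hn})_n$, with nonzero second coefficient. The vectors $(1,x,x^2,x^3)$ for up to four distinct $x$ are linearly independent. Hence no positive integer other than $H$ has this property, and we find $H$ by trying $2,\dots,N$. From now on, \eqref{scale} gives any value of $Q$ in two queries.

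\emph{The sizes of the matrices.} Let $n_l$ be the position of the top left entry of $W_l$, so $n_1=1$, and put $n_{H+1}=N+1$. We find $n_H,\dots,n_2$ in this order. Suppose that $l\ge2$ and that the later positions are known. For $t<n_{l+1}$, keep the coordinates $1,\dots,t$ and $n_{l+1},\dots,n_H$ of $w^*$, and set the others to zero. If $t<n_l$, then $W_l=0$ and $Q=0$. If $t\ge n_l$, then $W_1$ is unchanged, and every later matrix is nonnegative with top left entry one, so $Q>0$. Bisection finds $n_l$ in $O(\log N)$ queries. We obtain all products $d_ld_{l+1}=n_{l+1}-n_l$.

\emph{The widths.} Test $\pm e_j+e_{n_2}+\dots+e_{n_H}$ for $j=1,2,\dots$ until $Q>0$. This happens at some $j\le d$. For this weight, only the first node of each hidden layer can be active. Replacing $W_H$ by the all-ones matrix therefore multiplies $Q$ by $d_L$. This gives $d_L$, and the products give the other widths. \qed

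\subsection{Proof of Theorem \ref{lower}}
(1) We prove the following claim by induction on $n$. Let $Z\subset\R^{M(d+k)}$ be a connected real analytic submanifold with $\dim Z>n$. If a deterministic algorithm with at most $n$ queries is correct on a Borel set $S\subset Z$, then $S$ has measure zero in $Z$.

If the algorithm makes no query, $S$ consists of orderings of one multiset and is finite. Otherwise consider its first query. As a function of $\Omega$, the answer is continuous and agrees at each point with one of finitely many polynomials, one for each activation pattern. After splitting $S$ into finitely many Borel sets, we may assume that the answer on $S$ is one polynomial $f$.

On each set $S\cap f^{-1}(y)$, an algorithm with at most $n-1$ queries is correct. If $f$ is constant on $Z$, the induction hypothesis applies directly. Otherwise the critical set of $f|_Z$ has measure zero, by analyticity. Outside this set, the level sets of $f|_Z$ are analytic submanifolds of dimension $\dim Z-1>n-1$. By induction, $S$ meets each of their countably many components in a null set. Fubini's theorem, in local coordinates that include $f$, proves the claim.

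Now take $Z=\R^{M(d+k)}$. For every seed, the set of successes is null. Another application of Fubini's theorem gives (1).

\medskip
(2) Use zero labels and inputs $e_1+x_ie_2$, which form a nondegenerate set when the $x_i$ are distinct. Each map $x\mapsto F_w(e_1+xe_2)$ is affine on finitely many pieces. If it is affine on an interval $J$, the points of $J$ affect $E(w)$ only through their number, sum and sum of squares.

We maintain the following situation after round $r$, for $1\le r\le(M-1)/2$. There is an open interval $J$, and $2(r-1)$ of the $x_i$ are fixed at distinct values outside $J$. The other $n=M-2(r-1)\ge3$ values range over a sphere
\[
\Sigma=\Bigl\{x\in\R^n:\ \sum_i(x_i-\mu)=0,\ \sum_i(x_i-\mu)^2=2\rho^2\Bigr\}\subset J^n,\qquad\rho>0,
\]
and all answers so far are constant on $\Sigma$. For $r=1$, choose $J$ so that all queried networks are affine on it, take $\mu\in J$, and let $\rho$ be small.

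The weights of the next round are the same for all points of $\Sigma$. Choose a short interval $J'\subset J$ very close to $\mu$ on which these networks are affine. Choose a sphere $\Sigma'\subset(J')^{n-2}$ of the above form. The sums $\sum(x_i-\mu)$ and $\sum(x_i-\mu)^2$ are constant and small on $\Sigma'$. Hence there are two fixed numbers, close to $\mu-\rho$ and $\mu+\rho$, that complete every point of $\Sigma'$ to a point of $\Sigma$. They are distinct and lie in $J\setminus J'$. Fix them, and continue with $J'$ and $\Sigma'$.

For $n\ge3$, the sphere $\Sigma$ contains infinitely many points with distinct coordinates. So $(M-1)/2$ rounds or fewer cannot determine the training set.

\medskip
(3) Use zero labels and work in the plane of $e_1,e_2$. For small $\delta>0$, put
\[
z_r=(-1)^r\tbinom3r^{1/2}(1,r\delta)\quad(r=0,1,2,3),\qquad\tau=\sum_r\|z_r\|^2 .
\]
Let the inputs of $\Omega_\theta$ be the $z_r$ rotated by $\theta$ together with the $z_r$ rotated by $\theta+\pi/2$. This set is nondegenerate, and $\sum_ia_ia_i^\top$ is $\tau$ times the identity on the plane. Moreover,
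\[
\sum_r\phi(p\cdot z_r)=\sum_r(-1)^r\tbinom3r\phi(p_1+r\delta p_2).
\]
Unless $p_1+tp_2$ changes sign on $[0,3\delta]$, this is a third difference of a quadratic and vanishes. Let $\theta$ be uniform on $[0,2\pi)$. By \eqref{K} and \eqref{narrow}, each fixed $w$ satisfies
\[
E_{\Omega_\theta}(w)=\tfrac\tau4\|c\|^2(p_1^2+p_2^2)
\]
with probability $1-O(\delta)$. The right side does not depend on $\theta$.

Fix the seed, and run the algorithm for at most $n$ queries with the right side as its answers. With probability $1-O(n\delta)$, its run on $\Omega_\theta$ is identical. The output of that run is correct for only finitely many $\theta$. The success probability, averaged over $\theta$ and the seed, is therefore $O(n\delta)$. Let $\delta\to0$. \qed

\subsection{Proof of Proposition \ref{noise}}
Draw independent standard Gaussian vectors $v,h\in\R^d$. Put $x_i=(h\cdot a_i)/(v\cdot a_i)$ and $\kappa=R^{-7}$. We claim that, with probability at least $1-1/R$,
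\[
\|v\|,\|h\|\le R^2,\qquad|v\cdot a_i|\ge R^{-4},\qquad|x_i-x_{i'}|\ge\kappa\quad(i\ne i').
\]
By Markov's inequality, each norm bound fails with probability at most $R^{-3}$. By the bound on the Gaussian density, each bound on $|v\cdot a_i|$ fails with probability at most $R^{-3}$. Given $v$ with $\|v\|\le R^2$, the vector $a_i/(v\cdot a_i)$ has distance at least $R^{-3}$ from the line spanned by $a_{i'}$. So $x_i-x_{i'}$ is Gaussian with standard deviation at least $R^{-3}$, and each separation bound fails with probability at most $R^{-4}$. The total is at most $2R^{-3}+2R^{-2}\le1/R$. Assume from now on that the bounds hold. Then also $|x_i|\le1/\kappa$.

Put $p_t=h-tv$ and
\[
g(t)=K(p_t,v)+K(p_t,-v),\qquad G(t)=\sum_i\sigma(p_t\cdot a_i)\,(a_i,b_i).
\]
The coordinates of $G(t)$ are $K(p_t,e_j)-K(p_t,-e_j)$ and $P_r(p_t)$. We only use $|t|\le3/\kappa$. By homogeneity, we may scale all arguments by a fixed negative power of $R$, so that the weights in \eqref{one} and \eqref{two} lie in $[-1,1]$. A value of $g$, or of one coordinate of $G$, then costs $O(1)$ queries and has error $R^{O(1)}\eta$. Both functions are piecewise affine with knots $x_i$. Their slope jumps at $x_i$ are
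\begin{equation}\label{slopes}
(v\cdot a_i)^2\qquad\text{and}\qquad|v\cdot a_i|\,(a_i,b_i).
\end{equation}

Bisect $[-1/\kappa,1/\kappa]$ repeatedly, stopping at the first level whose intervals have length at most $\kappa/8$. For a closed interval with center $t$ and length $s$, measure
\[
g(t-s)-2g(t)+g(t+s)=\sum_i(v\cdot a_i)^2\sigma(s-|x_i-t|),
\]
and keep the interval only if the result exceeds $\kappa^2s/4$. We always have $s>\kappa/16$, so the error is below this threshold when $c$ is large. An interval containing a knot has true value at least $\kappa^2s/2$ and is kept. Every kept interval has a knot at distance less than $s$ from its center. Hence at most $2M$ intervals are kept at each level, and the search uses $O(M\log R)$ queries.

At the last level, centers near the same knot differ by less than $\kappa/4$, and centers near different knots differ by more than $3\kappa/4$. We thus obtain $M$ and points $t_i$ with $|t_i-x_i|<\kappa/8$. The pairs $t_i-\kappa/2,\ t_i-\kappa/4$ and $t_i+\kappa/4,\ t_i+\kappa/2$ lie in the two affine pieces adjacent to $x_i$. The values there give the jumps \eqref{slopes} with error $R^{O(1)}\eta$, at a total cost of $O(M(d+k))$ queries.

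Finally, divide the second jump by the square root of the first. The first is at least $R^{-8}$, and the second has norm at most $2R^4$. For large $c$, the quotient is therefore within $R^c\eta$ of $(a_i,b_i)$. \qed

\end{document}
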